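\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Src}{\mathcal{S}}
\newcommand{\reach}{\stackrel{*}{\Rightarrow}}

\title{Which Graphs Arise from Source Reliability Assessment\\ in Belief Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Liberatore's framework for belief merging, sources are classified as
reliable, partly reliable or unreliable. Their formulae are merged by maximal
consistent subsets, and the result is used to classify them again. The
classifications obtained this way form a directed graph. Liberatore realized
the graphs of a special shape and asked whether that restriction can be removed.

This article characterizes the realizable graphs and proves that recognizing
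them is NP-complete. Every realizable graph of $N$ nodes is realized by $O(N^2)$
sources of at most two formulae each, and some require $\Omega(N^2)$ sources of
whatever size. After the addition of one isolated node, every graph is realized
by $O(\log N)$ sources. With $n$ sources, the shortest way to a mildly stable
classification may take $2^{n-O(\log n)}$ mergings, and never takes $2^{n+1}$.
For the two definitions of mild stability that are based on paths, checking
stability and drawing inferences are PSPACE-complete, even if the sources only
provide conjunctions of at most three literals.
\end{abstract}

\section{Introduction}

Three web sites describe a mountain hut. The first says that the road to it is
open. The second says that the road is closed and that the hut is staffed. The
third says that the hut has water and that it is not staffed. A hiker who trusts
the first site completely and the other two in part may conclude that the road
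is open and the hut has both water and staff. This confirms her assessment,
since each of the last two sites is right once and wrong once. She may equally
conclude that the road is open and the hut has water but no staff. The third
site is then entirely right and the second entirely wrong. Merging has moved her
to a different assessment, which further merging will not change.

Liberatore~\cite{source,journal} turned this interplay into a method for merging
when reliability is unknown. An assessment is an ordered partition of the
sources, and $X \Rightarrow Y$ means that some result of merging under $X$ leads
to the assessment $Y$. Weak, strong and mild stability are all defined from this
relation. With two classes its structure is simple: every proper move from a
weakly stable partition enlarges the reliable class, so $n$ sources allow at
most $n$ such moves. With three classes, cycles appear.

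How complicated can the relation be with three classes? The realization lemma
of~\cite[Section~6]{source} obtains the graphs made of $n$ mutually disconnected
subgraphs with $n$ nodes each, using sources of three formulae. Whether these
constraints are needed is left open in~\cite[Section~8.5]{source}, and so is the
complexity of inference from stable partitions. Definitions and comparisons in
this article refer to that version.

The first question is settled here. The constraints on the number and size of
the subgraphs are unnecessary, as every disconnected graph is realizable. Some
connected graphs are not, and telling which is NP-complete. The obstruction
comes from the consistency of the individual sources: each of them is entirely
right in some outcome, and the graph has to accommodate that outcome. The second
question is settled for the two forms of mild stability that are guaranteed to
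select some partition.

\section{Summary}

Section~\ref{prelim} recalls the framework. Section~\ref{realizable} is about
the realization of a given graph with no additional node:
\begin{itemize}
\item a graph of two or more nodes is realizable exactly when its edges can be
separated, a condition on the terminal components reachable from each node;
\item sources of at most two formulae are always enough;
\item realizability is NP-complete;
\item the number of sources needed for $N$ nodes is $\Theta(N^2)$ in the worst
case.
\end{itemize}

Section~\ref{few} allows one additional isolated node:
\begin{itemize}
\item every graph is then realized by $O(\log N)$ sources, which is optimal up
to a constant factor;
\item the largest distance from a weakly to a mildly stable tripartition of $n$
sources is $2^n$ up to a polynomial factor.
\end{itemize}

Section~\ref{mild} proves that checking and inference are PSPACE-complete for
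the second and third definitions of mild stability. Hardness holds under either
of two restrictions: conjunctions of at most three literals, or at most two
formulae per source.

\section{Sources, maxsets and tripartitions}
\label{prelim}

The definitions are those of~\cite{source}. A source is a finite, nonempty and
consistent set of propositional formulae. Different sources may share formulae.
The set $\Src$ of all sources is finite and nonempty. For $C \subseteq \Src$,
the set of formulae provided by $C$ is $\cup C$.

A \emph{maxset} of a set of formulae is a maximal consistent subset of it. The
maxsets of $\cup\Src$ are called \emph{plain}. A \emph{tripartition}
$X=(R|P|U)$ is an ordered partition of $\Src$ into three possibly empty classes.
Its first class is denoted by $R(X)$, and the union of its first two classes by
$T(X)$.

\begin{definition}
A maxset of a tripartition $X$ is a plain maxset whose intersections with
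$\cup R(X)$ and $\cup T(X)$ are maxsets of these two sets. A plain maxset $M$
\emph{induces} the tripartition that has the sources contained in $M$ in the
first class, those disjoint from $M$ in the third, and the others in the second.
If a maxset of $X$ induces $Y$, then $X \Rightarrow Y$.
\end{definition}

A plain maxset contains every formula of $\cup\Src$ that is consistent with it,
so this agrees with the formulation by consistency in~\cite{source}. The
transitive closure of $\Rightarrow$ is written $\reach$.

\begin{definition}
A tripartition $X$ is \emph{weakly stable} if $X \Rightarrow X$. It is
\emph{mildly stable} according to the first, second or third definition if it is
weakly stable and, respectively, for every $Y$:
\begin{enumerate}
\item $X \Rightarrow Y$ implies $Y \Rightarrow X$;
\item $X \Rightarrow Y$ implies $Y \reach X$;
\item $X \reach Y$ implies $Y \reach X$.
\end{enumerate}
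\end{definition}

The \emph{graph of} $\Src$ has the weakly stable tripartitions as nodes and
$\Rightarrow$ as its edge relation. Accordingly, graphs are finite, nonempty and
directed, with a loop at every node, unless stated otherwise. Every node is thus
one of its own successors. A graph is \emph{realizable} if it is isomorphic to
the graph of a set of sources.

\begin{lemma}[\cite{examples}; see {\cite[Lemma~5]{source}}]
\label{synthesis}
For every finite nonempty family of pairwise incomparable finite sets of
letters, the letters can be replaced by formulae whose maxsets are exactly the
members of the family.
\end{lemma}

The formulae can be assumed distinct, since conjoining each with its own new
variable does not affect consistency. The next lemma collects elementary facts
that are stated or implicit in~\cite{source}.

\begin{lemma}
\label{basic}
The nodes of the graph of $\Src$ are the tripartitions induced by plain maxsets.
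For every node $X$:
\begin{enumerate}
\item[(a)] $\cup R(X)$ is consistent, and a plain maxset is a maxset of $X$ if
and only if it contains $\cup R(X)$ and meets $\cup T(X)$ in a maxset of
$\cup T(X)$;
\item[(b)] $X \Rightarrow Y$ implies $R(X) \subseteq R(Y)$;
\item[(c)] every consistent $K$ with
$\cup R(X) \subseteq K \subseteq \cup T(X)$ extends to a maxset of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $M$ induces $X$ then $\cup R(X) \subseteq M \subseteq \cup T(X)$. Hence $M$
is a maxset of $X$, and $X$ is weakly stable. Conversely, weakly stable
tripartitions are induced by definition. The same inclusion shows that
$\cup R(X)$ is consistent and so is its own only maxset. This gives (a) and (b).
For (c), extend $K$ to a maxset of $\cup T(X)$ and then to a plain maxset.
\end{proof}

The obstructions to realizability rest on the following property of the sources
shared by the two ends of an edge.

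\begin{lemma}
\label{common}
Let $X$ be a node, $X \Rightarrow Y$ and $C = T(X) \cap T(Y)$.
\begin{enumerate}
\item[(a)] If $\cup T(X)$ is consistent, then $Y=X$.
\item[(b)] If $\cup C$ is consistent, then $C \subseteq R(Y)$ and every source
of $T(X) \setminus C$ is inconsistent with $\cup C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a plain maxset that induces $X$ is contained in the consistent set
$\cup T(X)$, and therefore equals it. Every maxset of $X$ contains this plain
maxset, and so coincides with it.

For (b), let $M$ be a maxset of $X$ that induces $Y$. Every formula of
$M \cap (\cup T(X))$ belongs to a source of $T(X)$ that $M$ meets. Hence
$M \cap (\cup T(X)) \subseteq \cup C \subseteq \cup T(X)$. By maximality the
first inclusion is an equality. So $C \subseteq R(Y)$, and $\cup C$ is a maxset
of $\cup T(X)$. A source of $T(X)\setminus C$ is nonempty and disjoint from $M$,
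so it cannot be consistently added to $\cup C$.
\end{proof}

\section{Realizable graphs}
\label{realizable}

A \emph{sink} of a graph is a strongly connected component that no edge leaves.
A sink of one node is identified with that node. The set of all sinks is
$\Sigma$, and the nonempty set of the sinks reachable from a node $x$ is
$\Sigma(x)$. A node is \emph{full} if $\Sigma(x)=\Sigma$.

\begin{definition}
A \emph{selection} $f$ assigns a successor $f_x(s)$ of $x$ to every node $x$ and
sink $s \in \Sigma(x)$. A set $D \subseteq \Sigma$ is \emph{closed at} $x$ if
\[
\Sigma(f_x(s)) \subseteq D \quad\text{for every } s \in D \cap \Sigma(x).
\]
The selection \emph{separates} an edge $x \to y$ if there are two disjoint
nonempty sets of sinks, each closed at both $x$ and $y$.
\end{definition}

The node $f_x(s)$ is not required to reach $s$. Loops count as edges.

\subsection{Characterization}

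In the graph of a set of sources, all nodes of a sink $s$ have the same first
class $R(s)$, by Lemma~\ref{basic}(b). For a source $S$, let
\[
D(S) = \{ s \in \Sigma \mid S \in R(s) \}
\]
be the set of the sinks where it is reliable.

\begin{lemma}
\label{selection}
In the graph of a set of sources, every $D(S)$ is nonempty. There is a selection
such that $D(S)$ is closed at $x$ whenever $S \in T(x)$.
\end{lemma}

\begin{proof}
Being consistent, $S$ extends to a plain maxset. The node induced by this maxset
has $S$ in its first class, and so does every sink it reaches.

Let $s \in \Sigma(x)$. The set $R(s) \cap T(x)$ includes $R(x)$ and has a
consistent union. By Lemma~\ref{basic}(c), $x$ has a successor whose first class
includes $R(s) \cap T(x)$. Let $f_x(s)$ be such a successor. If $S \in T(x)$ and
$s \in D(S)$, then $S \in R(f_x(s))$, and therefore
$\Sigma(f_x(s)) \subseteq D(S)$.
\end{proof}

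\begin{theorem}
\label{characterization}
For a graph with $N \geq 2$ nodes and $m$ edges, the following are equivalent:
\begin{enumerate}
\item it is realizable;
\item some selection separates all its edges;
\item it is realized by $N+2m$ sources of at most two formulae each.
\end{enumerate}
\end{theorem}

\begin{proof}
The third condition clearly implies the first.

\medskip\noindent\emph{The first condition implies the second.}
Take the selection of Lemma~\ref{selection}, and suppose that it does not
separate $x \to y$. Call a set closed if it is closed at both $x$ and $y$. The
set $\Sigma$ is closed, intersections of closed sets are closed, and by
assumption any two nonempty closed sets intersect. Hence some sink $s_0$ belongs
to all nonempty closed sets.

Both $\Sigma(x)$ and its complement are closed, since
$\Sigma(y) \subseteq \Sigma(x)$ and all successors of $x$ and $y$ are reachable
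from $x$. The complement is therefore empty, and $x$ is full.

Let $C = T(x) \cap T(y)$. For $S \in C$ the set $D(S)$ is nonempty and closed.
Thus $C \subseteq R(s_0)$, and $\cup C$ is consistent. Suppose that
$S \in T(x) \setminus C$. By Lemma~\ref{common}(b), $S$ is inconsistent with
$\cup C$, and $C \subseteq R(y) \subseteq R(s)$ for all $s \in \Sigma(y)$. So
$D(S)$ is disjoint from $\Sigma(y)$, which makes it vacuously closed at $y$. It
is also nonempty and closed at $x$, and therefore contains $s_0$. But then
$C \cup \{S\} \subseteq R(s_0)$, contrary to the inconsistency of $S$ with
$\cup C$.

It follows that $T(x)=C$. By Lemma~\ref{common}(a), $x$ is a sink. Since it is
full, it is the only sink. As no $D(S)$ is empty, all sources are in $R(x)$.
Then $\cup\Src$ is consistent and the graph has a single node, a contradiction.

\medskip\noindent\emph{The second condition implies the third.}
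For every edge $e$, fix disjoint nonempty sets $D_e^1$ and $D_e^2$ that are
closed at its ends. The sources are $\{A_v\}$ for every node $v$ and
$S_e^j = \{F_e^j, G_e^j\}$ for every edge $e$ and $j \in \{1,2\}$, where all
letters are distinct. For a node $v$, let
\begin{align*}
R_v &= \{\{A_w\} \mid w \text{ reaches } v\} \cup
       \{S_e^j \mid \Sigma(v) \subseteq D_e^j\},\\
T_v &= R_v \cup \{S_e^j \mid v \text{ is an end of } e,\ j \in \{1,2\}\}.
\end{align*}
If $x$ reaches $z$ then $R_x \subseteq R_z$. No $R_v$ contains both $S_e^1$ and
$S_e^2$, since $\Sigma(v)$ is nonempty. For an edge $e$ that enters $y$, let
\[
M_e = (\cup R_y) \cup \{F_e^1, F_e^2\} \cup
\{G_d^j \mid d \neq e,\ y \text{ is an end of } d,\ j \in \{1,2\}\}.
\]
Among these sets, only $M_e$ contains both $F_e^1$ and $F_e^2$. They are
therefore pairwise incomparable, and Lemma~\ref{synthesis} makes them the plain
maxsets. Every source is consistent because it belongs to some $R_v$; for
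$S_e^j$, take $v$ in a sink of $D_e^j$.

If $e$ enters $y$, then $M_e$ contains the sources of $R_y$, exactly one of the
two formulae of each source of $T_y \setminus R_y$, and nothing else. It induces
the tripartition $X_y$ with $R(X_y)=R_y$ and $T(X_y)=T_y$. These tripartitions
are distinct, as only $T_y$ contains both sources of the loop at $y$. They are
all the nodes of the graph of the sources. It remains to compare the edges.

Let $e$ be an edge $x \to y$. The set $(\cup R_x) \cup \{F_e^1,F_e^2\}$ is
contained in both $M_e$ and $\cup T_x$. By Lemma~\ref{basic}(c) it extends to a
maxset of $X_x$, which can only be $M_e$. Hence $X_x \Rightarrow X_y$.

Now let $z$ not be a successor of $x$; in particular $z \neq x$. Suppose that
$M_e$ is a maxset of $X_x$ for some $e$ that enters $z$. Then $A_x \in M_e$, so
$x$ reaches $z$. Let $K = M_e \cap (\cup T_x)$. Its formulae come from sources
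of $T_x \cap T_z$. In each of the following cases, $K \subseteq M_d$ for an edge
$d$ that starts at $x$.

\begin{itemize}
\item There is an edge $c$ from $z$ to $x$. Then $x$ and $z$ reach each other,
so $R_z=R_x$. The only possible sources of $T_x \cap T_z$ outside $R_x$ are
$S_c^1$ and $S_c^2$. Since $c \neq e$, it follows that
$K \subseteq (\cup R_x) \cup \{G_c^1,G_c^2\}$. This set is contained in $M_d$,
where $d$ is the loop at $x$.

\item No edge joins $x$ and $z$. Choose $s \in \Sigma(z) \subseteq \Sigma(x)$,
let $u=f_x(s)$ and let $d$ be the edge $x \to u$. A source of $T_x \cap T_z$
outside $R_x$ is some $S_c^j$ where $x$ is an end of $c$. As $z$ is not an end
of $c$, it holds $\Sigma(z) \subseteq D_c^j$. This set is closed at $x$, so
$\Sigma(u) \subseteq D_c^j$ and $S_c^j \in R_u$. Since also $R_x \subseteq R_u$,
it follows that $K \subseteq \cup R_u \subseteq M_d$.
\end{itemize}

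The edge $d$ does not enter $z$, so $d \neq e$. The consistent set
$M_d \cap (\cup T_x)$ includes $K$ and contains both $F_d^1$ and $F_d^2$, which
$K$ does not. Hence $K$ is not a maxset of $\cup T_x$, a contradiction.
\end{proof}

Two formulae per source cannot be lowered to one. With singleton sources the
second class of every node is empty, and Lemma~\ref{common}(a) leaves only the
loops.

\begin{corollary}
\label{easy}
Every graph without full nodes is realizable, and in particular every
disconnected graph is. In a realizable graph of two or more nodes, every full
node has two successors that reach no common sink.
\end{corollary}

\begin{proof}
If $x$ is not full, every selection separates every edge $x \to y$ by
$\Sigma(x)$ and its complement. If $x$ is full and $D^1,D^2$ separate its loop,
take $f_x(s_1)$ and $f_x(s_2)$ with $s_1 \in D^1$ and $s_2 \in D^2$.
\end{proof}

For example, no directed path or cycle of two or more nodes is realizable. Nor
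is the graph with edges $x \to y$, $y \to s$ and $y \to t$ besides the loops,
although it has two sinks.

\subsection{Recognition}

The condition of Theorem~\ref{characterization} quantifies over selections.
Unless P${}={}$NP, no condition that is checkable in polynomial time can replace
it. The reason is that the predecessors of a node can impose constraints on its
selection.

A full node $x$ is a \emph{test} for two disjoint sets of sinks $A$ and $B$ if
it has successors $a$ and $b$ with $\Sigma(a)=A$ and $\Sigma(b)=B$, and all its
other successors are full.

\begin{lemma}
\label{test}
In the graph of a set of sources, let $x$ be a test for $A$ and $B$, and let $y$
be a full successor of $x$. There are $S,S' \in T(y)$ such that
$A \subseteq D(S)$, $B \subseteq D(S')$ and $D(S) \cap D(S') = \emptyset$.
\end{lemma}

\begin{proof}
Let $C=T(x) \cap T(y)$, and suppose that $\cup C$ is consistent. By
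Lemma~\ref{common}(b), a source $S \in T(x) \setminus C$ would have $D(S)$
disjoint from $\Sigma(y)=\Sigma$, which is impossible. So $T(x)=C$, and
Lemma~\ref{common}(a) contradicts the existence of the distinct successors $a$
and $b$.

Hence $\cup C$ is inconsistent, and no sink is in $D(S)$ for all $S \in C$.
Since $A$ and $B$ are nonempty, there are $S,S' \in C$ with
$B \not\subseteq D(S)$ and $A \not\subseteq D(S')$. Under the selection of
Lemma~\ref{selection}, these two sets are nonempty and closed at the full node
$x$. Every $\Sigma(f_x(s))$ includes $A$ or $B$. Therefore $A \subseteq D(S)$
and $B \subseteq D(S')$. A sink in both sets would make both include $A$ or both
include $B$, contrary to their choice.
\end{proof}

In the next two constructions every sink is a single node. For a set of sinks
$A$, the notation $[A]$ stands for a new node whose successors are itself and
the members of $A$. These nodes and the sinks are called \emph{shallow}. Whenever
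a selection is built, it has $f_x(s)=s$ at every shallow node $x$. This makes
every set closed at $x$.

\begin{theorem}
\label{np}
Deciding whether a graph is realizable is NP-complete. This holds even for
graphs that, without their loops, are acyclic and have no path of more than
three edges.
\end{theorem}

\begin{proof}
The graph of one node is realizable. For the others,
Theorem~\ref{characterization} provides a certificate: a selection and two sets
of sinks for each edge.

Hardness is proved from 3-colorability~\cite{gj}. Let $H$ be an undirected graph
with no loops and at least one edge. The sinks are the vertices of $H$ and three
new nodes $1,2,3$. The other nodes are $[\Sigma]$, a node $y$, and a node
$x_{pq}$ for each edge $pq$ of $H$, with edges
\[
y \to [\Sigma],\ 1,\ 2,\ 3 \qquad\qquad x_{pq} \to y,\ p,\ q.
\]
The node $y$ is full, and $x_{pq}$ is a test for $\{p\}$ and $\{q\}$.

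Let $c$ be a proper coloring of $H$ with colors $1,2,3$. Let $f_y$ send each
vertex $p$ to $c(p)$ and each color to itself. Let $f_{x_{pq}}$ send $p$ and
$c(p)$ to $p$, and all other sinks to $q$. The disjoint sets $\{p,c(p)\}$ and
$\{q,c(q)\}$ are closed at $x_{pq}$, at $y$ and at all shallow nodes. Every edge
is separated by one such pair, so the graph is realizable.

Conversely, take a realization and the selection of Lemma~\ref{selection}. Every
successor of $y$ reaches a color. For each vertex $p$, let $c(p)$ be a color in
$\Sigma(f_y(p))$. For an edge $pq$ of $H$, Lemma~\ref{test} gives two disjoint
sets closed at $y$, one containing $p$ and the other $q$. The first contains
$c(p)$ and the second $c(q)$. Hence $c(p) \neq c(q)$.
\end{proof}

\subsection{Number of sources}

Theorem~\ref{characterization} spends two sources on each edge, and so uses
$O(N^2)$ in total. This is optimal up to a constant factor in the worst case,
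even if sources may be arbitrarily large.

\begin{theorem}
\label{quadratic}
For all $k \geq 2$ and $N \geq 9k+3$ there is a realizable graph of $N$ nodes
whose realizations all have at least $k^2$ sources.
\end{theorem}

\begin{proof}
The sinks are $g$, $h$, $p_1,\ldots,p_k$ and $q_1,\ldots,q_k$. For
$1 \leq i,j \leq k$, let
\begin{align*}
A_i &= \{g,p_i\}, & B_i &= \{h\} \cup \{p_l \mid l \neq i\},\\
A'_j &= \{q_j,p_1,\ldots,p_k\}, & B'_j &= \{h\} \cup \{q_l \mid l \neq j\}.
\end{align*}
The graph also has the shallow nodes $[\Sigma]$, $[A_i]$, $[B_i]$, $[A'_j]$,
$[B'_j]$, and nodes $x_i$, $y_j$, $z_j$ with edges
\begin{align*}
y_j &\to [\Sigma],\ h,\ q_j,\ p_1,\ldots,p_k,\\
x_i &\to [A_i],\ [B_i],\ y_1,\ldots,y_k,\\
z_j &\to [A'_j],\ [B'_j],\ y_j.
\end{align*}
These are $9k+3$ nodes. Further copies of $[\Sigma]$, entered only by their
loops, bring the number to $N$. Each $x_i$ is a test for $A_i$ and $B_i$, and
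each $z_j$ is a test for $A'_j$ and $B'_j$.

To see that the graph is realizable, take the following selection:
\begin{itemize}
\item $f_{y_j}$ sends $g$ to $q_j$, sends $q_l$ to $h$ for $l \neq j$, and fixes
the other sinks;
\item $f_{x_i}$ sends the members of $B_i$ to $[B_i]$ and the other sinks to
$[A_i]$;
\item $f_{z_j}$ sends the members of $B'_j$ to $[B'_j]$ and the other sinks to
$[A'_j]$.
\end{itemize}
The disjoint sets $\{g,p_i,q_j\}$ and $B_i$ are closed at $x_i$ and $y_j$. The
disjoint sets $A'_j$ and $B'_j$ are closed at $z_j$ and $y_j$. All of them are
closed at the shallow nodes, so every edge is separated.

Now take any realization, and let $f$ be the selection of
Lemma~\ref{selection}. Every successor of $y_j$ is either full or one of
$h,q_j,p_1,\ldots,p_k$. Lemma~\ref{test} on $z_j \to y_j$ gives a set that is
closed at $y_j$, includes $B'_j$ and is disjoint from $A'_j$. This forces
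\[
f_{y_j}(q_l) = h \quad\text{for all } l \neq j.
\]
Lemma~\ref{test} on $x_i \to y_j$ gives a source $S_{ij}$ such that $D(S_{ij})$
is closed at $y_j$, includes $A_i$ and is disjoint from $B_i$. Hence
$f_{y_j}(g)$ is $p_i$ or $q_j$. This holds for at least two values of $i$, so
$f_{y_j}(g)=q_j$, and $q_j \in D(S_{ij})$. No other $q_l$ is in $D(S_{ij})$, as
$h$ is not. Therefore $D(S_{ij}) = \{g,p_i,q_j\}$, and the $k^2$ sources
$S_{ij}$ are distinct.
\end{proof}

\section{Large graphs from few sources}
\label{few}

The lower bounds of the previous section depend on every source being reliable
in some sink. An additional isolated node can play this role for all sources but
one. Nodes can then be represented by sets of sources, of which there are
exponentially many. An edge is called \emph{proper} if it is not a loop.

\begin{definition}
A \emph{code} for a graph over a finite nonempty set $J$ assigns a word
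$W(v) \subseteq J$ to each node $v$ so that:
\begin{itemize}
\item the words of distinct nodes are incomparable;
\item for every proper edge $x \to y$, the set $W(x) \cap W(y)$ is nonempty and
is contained in no $W(z)$ with $z \neq x,y$.
\end{itemize}
\end{definition}

A code gives a set $I$, a label $L(v) \subseteq I$ for each node and a key
$K_e \subseteq I$ for each proper edge $e$ from $x$ to $y$. If the graph has no
two opposite proper edges, these are $I=J$, $L(v)=W(v)$ and
$K_e=W(x) \cap W(y)$. Otherwise, order the nodes and let $I=J \times \{0,1\}$,
$L(v)=W(v) \times \{0,1\}$ and $K_e=(W(x) \cap W(y)) \times \{b\}$, where $b=0$
if $x<y$ and $b=1$ if $y<x$.

In both cases the labels are pairwise incomparable, the keys are nonempty, and
$K_e \subseteq L(v)$ exactly when $v$ is an end of $e$. The keys are also
pairwise incomparable: $K_e \subseteq K_d$ forces $d$ and $e$ to have the same
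ends, and opposite edges have disjoint keys.

A pair $(v,K)$ is \emph{admissible} if $K \subseteq L(v)$ and $K$ includes the
key of no proper edge that starts at $v$. In particular, $(v,\emptyset)$ is
admissible. Take two variables $\alpha_i$ and $\beta_i$ for each $i \in I$, and
let
\[
V(v,K) = \{\alpha_i \mid i \in K\} \cup \{\beta_i \mid i \in L(v) \setminus K\}.
\]
Let $\Phi$ be a formula whose models, restricted to these variables and read as
sets of true variables, are exactly the sets $V(v,K)$ with $(v,K)$ admissible.
It may have auxiliary variables. When these sets are recognizable in time
polynomial in the size of an instance, the usual translation of circuits into
formulae yields such a $\Phi$ in polynomial time.

\begin{lemma}
\label{code}
The sources $\{\Phi\}$ and $S_i=\{\alpha_i,\beta_i\}$ for $i \in I$ realize the
given graph plus one isolated node. The plain maxsets that induce the node
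corresponding to $v$ are the sets $M(v,K)=\{\Phi\} \cup V(v,K)$ with $(v,K)$
admissible. The isolated node is induced by the set $M_\infty$ of all $\alpha_i$
and $\beta_i$, which is the only other plain maxset.
\end{lemma}

\begin{proof}
If $V(v,K) \subseteq V(v',K')$ then $L(v) \subseteq L(v')$, so $v=v'$ and then
$K=K'$. The plain maxsets that contain $\Phi$ are therefore the sets $M(v,K)$.
The only other one is $M_\infty$, which is inconsistent with $\Phi$.

The set $M(v,K)$ induces the tripartition $X_v$ that has only $\{\Phi\}$ in the
first class and $\{S_i \mid i \in L(v)\}$ as the second. These are distinct for
distinct $v$. The set $M_\infty$ induces a tripartition whose first class
consists of all $S_i$. It is isolated by Lemma~\ref{basic}(b).

Let $e$ be a proper edge $x \to y$. The pair $(y,K_e)$ is admissible because the
keys are incomparable. So $\{\Phi\} \cup \{\alpha_i \mid i \in K_e\}$ is
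consistent, and extends to a maxset $M(v,K)$ of $X_x$ by Lemma~\ref{basic}(c).
Since $K_e \subseteq K \subseteq L(v)$, the node $v$ is $x$ or $y$.
Admissibility excludes $x$. Hence $X_x \Rightarrow X_y$.

Now let $y$ not be a successor of $x$, let $(y,K)$ be admissible and let
$K'=K \cap L(x)$. If $K'$ included the key of an edge starting at $x$, that key
would be contained in $L(y)$, and the edge would be $x \to y$. So $(x,K')$ is
admissible. Since $L(x) \not\subseteq L(y)$,
\[
M(y,K) \cap (\cup T(X_x)) \subsetneq M(x,K') \subseteq \cup T(X_x).
\]
Therefore $M(y,K)$ is not a maxset of $X_x$.
\end{proof}

The first application uses the complements of a superimposed code~\cite{ks},
obtained by the standard random choice.

\begin{theorem}
\label{logarithmic}
Every graph of $N \geq 3$ nodes, with one isolated node added, is realized by
$O(\log N)$ sources of at most two formulae each. Every realization has at least
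$\log_3 N$ sources.
\end{theorem}

\begin{proof}
Choose the words independently and uniformly among the subsets of a set of $m$
elements. For distinct $x,y,z$, the probability of
$W(x) \cap W(y) \subseteq W(z)$ is $(7/8)^m$. Take $m=O(\log N)$ with
$N^3(7/8)^m<1$. Some choice then avoids all these inclusions. As $N \geq 3$, its
words are pairwise incomparable and pairwise intersecting, so it is a code.
Lemma~\ref{code} gives at most $2m+1$ sources. The lower bound holds because $n$
sources have $3^n$ tripartitions.
\end{proof}

The second application concerns the procedure of merging and reassessing until
the assessment is stable. It may have to visit an inverse polynomial fraction of
$2^n$ tripartitions, however the maxsets are chosen. The proof appends weights
to words to make them incomparable, as in Berger's codes~\cite{berger}.

\begin{theorem}
\label{long}
For every set of $n$ sources, every weakly stable tripartition reaches one that
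is mildly stable according to the second and third definitions in fewer than
$2^{n+1}$ steps.

For every large $n$ there are $n$ sources, of at most two formulae each and of
total size polynomial in $n$, with a weakly stable tripartition whose distance
from the nearest mildly stable one is $2^{n-O(\log n)}$ under each of the three
definitions.
\end{theorem}

\begin{proof}
The nodes of a sink satisfy the second and third definitions. Along a simple
path to a sink, the first classes form a chain, so at most one has each size
$r$. A set of $r$ sources is the first class of $2^{n-r}$ tripartitions. The
path has at most $\sum_{r=0}^n 2^{n-r} < 2^{n+1}$ nodes.

For the lower bound, let $m \geq 2$ and let $w_t \subseteq \{1,\ldots,m\}$ be the
cyclic reflected Gray code, with indices modulo $2^m$. Every subset occurs once,
and $w_{t-1}$ and $w_t$ differ in a single element $p_t$. Let
\[
\lambda_t = (p_t,\ |w_{t-1} \cap w_t|).
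\]
There are $m^2$ possible pairs of this form. Take two disjoint sets $J_0$ and
$J_1$ of $O(\log m)$ new elements. In each, represent the possible pairs by
pairwise incomparable nonempty subsets, for example by writing them in binary
with one element for each value of each bit. Let $c_t$ represent $\lambda_t$ in
$J_{t \bmod 2}$, and let
\[
W(t) = w_t \cup c_t \cup c_{t+1}.
\]

The set $W(t-1) \cap W(t)$ includes both $c_t$ and $w_{t-1} \cap w_t$. Suppose
that it is contained in $W(r)$. Let $r' \in \{r,r+1\}$ have the parity of $t$.
Then $c_t \subseteq c_{r'}$, so $\lambda_{r'}=\lambda_t$. It follows that
$w_r \setminus \{p_t\} = w_{r'-1} \cap w_{r'}$ has the same size as
$w_{t-1} \cap w_t$. It also includes that set, so the two are equal. Hence
$r \in \{t-1,t\}$.

If $W(t) \subseteq W(r)$, this argument applied to $t$ and to $t+1$ gives $r=t$.
Thus $W$ is a code for the path $0 \to 1 \to \cdots \to 2^m-1$. The path has no
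opposite proper edges, so Lemma~\ref{code} realizes it, plus an isolated node,
with $m+O(\log m)$ sources. Its last node is mildly stable under all
definitions. No other node of the path is under any, since each has a successor
that does not reach it. The distance from node $0$ is therefore $2^m-1$.

The index $t$ and the set $w_t$ are computable from each other in polynomial
time. The sets $V(t,K)$ of the admissible pairs are thus recognizable in
polynomial time, and $\Phi$ has polynomial size. Finally, choose
$m=n-O(\log n)$ so that at most $n$ sources are used, and pad with sources made
of one new variable each. These are in the first class of every node and do not
change the graph.
\end{proof}

\section{Complexity of mild stability}
\label{mild}

Every set of sources has mildly stable tripartitions according to the second
and third definitions, but not necessarily the first~\cite{source}. Two problems
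arise for each definition:
\begin{description}
\item[checking:] given the sources and a tripartition, decide whether it is
mildly stable;
\item[inference:] given the sources and a formula $Q$, decide whether every
maxset of every mildly stable tripartition entails $Q$.
\end{description}

Lemma~\ref{code} concentrates the description of a graph in one complicated
formula. The next construction shows that hardness does not depend on this. It
only uses conjunctions of literals, whose consistency is trivial to check.

A \emph{flip system} has a finite set of variables and, for each literal $\ell$
over them, a set of clauses $\Gamma(\ell)$. These clauses are sets of literals
that do not mention the variable of $\ell$. A \emph{state} contains one literal
for each variable. A \emph{step} from a state $v$ replaces some $\ell \in v$ with
its opposite, and is allowed if $v$ meets every clause of $\Gamma(\ell)$. This
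is a form of asynchronous Boolean network~\cite{bn}.

\begin{lemma}
\label{flip}
From a flip system one can build in polynomial time a set of sources, made of
conjunctions of at most three literals, with a new variable $a$ and a distinct
node $X_v$ for each state $v$, such that:
\begin{enumerate}
\item a plain maxset that induces $X_v$ entails $a$ and all literals of $v$, and
a plain maxset that induces no $X_v$ entails $\neg a$;
\item no edge joins a node of the form $X_v$ and a node not of this form;
\item a step from $v$ to $u$ implies $X_v \Rightarrow X_u$;
\item $X_v \Rightarrow X_u$ implies that $v$ reaches $u$ by zero or more steps.
\end{enumerate}
\end{lemma}

\begin{proof}
The new variables are $a$, $b$, a copy $x'$ of each variable $x$, and a variable
$p_{\ell,\gamma}$ for each literal $\ell$ and $\gamma \in \Gamma(\ell)$. The copy
of a literal $\ell$ is written $\ell'$. Let
$H(\ell) = \{\ell'\} \cup \{\neg p_{\ell,\gamma} \mid \gamma \in \Gamma(\ell)\}$.
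The sources are $\{a\}$ and the following, where $x$ ranges over the original
variables and $\ell,k$ over their literals:
\begin{align*}
B^+ &= \{\neg a, b\} \cup \{x' \mid x \text{ an original variable}\},\\
B^- &= \{\neg a, b\} \cup \{\neg x' \mid x \text{ an original variable}\},\\
S_\ell &= \{\neg a\} \cup \{\ell \wedge h \mid h \in H(\ell)\} \cup
\{\ell \wedge h \wedge p_{k,\gamma} \mid
  h \in H(\ell),\ \gamma \in \Gamma(k),\ \ell \in \gamma\}.
\end{align*}
Each is consistent; for $S_\ell$, this is because
$\ell \in \gamma \in \Gamma(k)$ implies $k \neq \ell$.

Every plain maxset $M$ contains either $a$ or $\neg a$. Let $a \in M$. Then
$\{a\}$ is the only source contained in $M$. Since $b \in M$, it meets $B^+$ and
$B^-$. For each $x$, it meets at most one of $S_x$ and $S_{\neg x}$. If it met
neither, $x$ would not occur in $M$, and one of $x \wedge x'$ and
$\neg x \wedge \neg x'$ could be added to it. So the literals $\ell$ such that
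$M$ meets $S_\ell$ form a state $v$, which $M$ entails. The induced node $X_v$
has only $\{a\}$ in the first class, and $B^+$, $B^-$ and the $S_\ell$ with
$\ell \in v$ in the second. Every state arises this way, by extending
$\{a\} \cup \{\ell \wedge \ell' \mid \ell \in v\}$ to a plain maxset. All maxsets
of $X_v$ contain $a$.

If instead $\neg a \in M$ and $M$ induces $Y$, then $\cup T(Y)$ contains
$\neg a$ and no other formula that mentions $a$. All maxsets of $Y$ therefore
contain $\neg a$. This proves the first two claims.

For the third, let a step from $v$ to $u$ flip $\ell$. Let $K$ consist of $a$,
the opposite of $\ell'$, the formulae $k \wedge k'$ for
$k \in v \setminus \{\ell\}$, and the formulae
$k \wedge k' \wedge p_{\ell,\gamma}$ for $\gamma \in \Gamma(\ell)$ and
$k \in \gamma \cap v$. This is a consistent subset of $\cup T(X_v)$, and extends
to a maxset $M$ of $X_v$. Since the step is allowed, $K$ contradicts every
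literal of $H(\ell)$. So $M$ does not meet $S_\ell$. It meets $S_k$ for every
other $k \in v$, and hence induces $X_u$.

For the fourth, let a maxset $M$ of $X_v$ induce $X_u$, and let
$K=M \cap (\cup T(X_v))$. Take $\ell \in v \setminus u$ and
$\gamma \in \Gamma(\ell)$. The formula $\ell \wedge \neg p_{\ell,\gamma}$ is in
$\cup T(X_v)$ but not in $K$, so it is inconsistent with $K$. Some conjunction
in $K$ therefore contains the opposite of $\ell$ or the literal
$p_{\ell,\gamma}$. The opposite of $\ell$ only occurs in its own source, which
is not in $T(X_v)$. So $K$ contains some $k \wedge h \wedge p_{\ell,\gamma}$
with $k \in \gamma$. This formula belongs only to $S_k$, and so
$k \in v \cap u$.

Thus $v \cap u$ meets every clause of $\Gamma(\ell)$ for every
$\ell \in v \setminus u$. These literals can be flipped one at a time, in any
order.
\end{proof}

\begin{theorem}
\label{pspace}
Checking and inference are PSPACE-complete for the second and for the third
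definition of mild stability. Hardness holds under each of the following
restrictions, taken separately:
\begin{enumerate}
\item[(a)] the sources only contain conjunctions of at most three literals;
\item[(b)] every source contains at most two formulae.
\end{enumerate}
\end{theorem}

\begin{proof}
Tripartitions and maxsets have polynomial size, and $X \Rightarrow Y$ is
decidable in polynomial space by enumeration. So is $X \reach Y$, by Savitch's
theorem. Both problems only add quantifiers over tripartitions, maxsets and
models, and are therefore in PSPACE.

Hardness is proved from the following problem, which Gopalan, Kolaitis, Maneva
and Papadimitriou~\cite{gkmp} proved PSPACE-complete. Given a 3-CNF formula
$\varphi$ and two of its models $s$ and $t$, decide whether they are connected
by a sequence of models in which consecutive ones differ in one variable.
Assume that $\varphi$ has at least one variable and no tautological clause.

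Add a variable $r$, and define a flip system by
\[
\Gamma(\neg r) = \emptyset, \qquad
\Gamma(r) = \{\{\ell\} \mid \ell \in s\}, \qquad
\Gamma(\ell) = \{(\gamma \setminus \{\ell\}) \cup \{r\} \mid
  \ell \in \gamma \in \varphi\},
\]
where $\ell$ ranges over the literals on the variables of $\varphi$. The
variable $r$ can always be made true. While it is true the other variables flip
freely, and it can be made false only when they agree with $s$. While it is
false, the other flips allowed from a model of $\varphi$ are exactly those that
lead to another model.

Let $Z$ consist of the states that contain $r$ and the states
$w \cup \{\neg r\}$ where $w$ is a model of $\varphi$ connected to $s$. No step
leaves $Z$, any two states of $Z$ reach each other, and every other state has a
step into $Z$. The state $t^*=t \cup \{\neg r\}$ is in $Z$ if and only if $s$ and
$t$ are connected.

For (a), take the sources of Lemma~\ref{flip} and
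$Q = \neg(a \wedge \bigwedge t^*)$.

For (b), consider the graph of the states and steps, with loops added and states
ordered lexicographically. The words $W(v)=v$ are a code for it: the two ends of
a step share all their literals but one, and no third state contains the shared
ones. Take the sources of Lemma~\ref{code}. Admissibility is decidable in
polynomial time, so $\Phi$ can be built in polynomial time. Let
\[
Q = \neg\Big(\Phi \wedge \bigwedge_{i \in L(t^*)} (\alpha_i \vee \beta_i)\Big).
\]
The maxset $M_\infty$ entails $\neg\Phi$. A maxset $M(v,K)$ entails
$\alpha_i \vee \beta_i$ for $i \in L(v)$, and by maximality entails its negation
for $i \notin L(v)$. As the labels are incomparable, $M(v,K)$ entails $Q$
exactly when $v \neq t^*$.

In both cases the nodes $X_v$ satisfy the last three claims of
Lemma~\ref{flip}, and a plain maxset fails to entail $Q$ exactly when it induces
$X_{t^*}$.

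If $v \in Z$, every node reachable from $X_v$ is some $X_u$ with $u \in Z$, and
reaches $X_v$ in turn. So $X_v$ is mildly stable under both definitions. If
$v \notin Z$, then $X_v \Rightarrow X_u$ for some $u \in Z$, and $X_u$ does not
reach $X_v$. So $X_v$ is mildly stable under neither.

Hence $X_{t^*}$ is mildly stable if and only if $s$ and $t$ are connected.
Furthermore, $Q$ is not inferred exactly when a mildly stable node has an edge
to $X_{t^*}$, which happens if and only if $t^* \in Z$. Since PSPACE is closed
under complement, both problems are hard for it.
\end{proof}

\section{Directions}

\subsection{Simpler formulae}

Theorem~\ref{pspace} does not cover sources made of single literals or of
conjunctions of two literals. It also leaves out the first definition of mild
stability, which does not involve paths.

\subsection{Other assessments}

The results concern the division into sources that are always, sometimes or
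never right. With percentage bounds, a maxset need not be a maxset of the
partition it induces~\cite{source}. Lemma~\ref{basic} is then unavailable, and
the graphs that arise remain to be determined.

\section{Conclusions}

The relation between weakly stable tripartitions has no forbidden component,
since any graph appears next to one isolated node. The graph as a whole is
constrained, because each source must be reliable in some sink.
Theorem~\ref{characterization} expresses this constraint exactly, and
Theorems~\ref{np} and~\ref{quadratic} show that it is hard to check and may be
expensive to satisfy. The third class also changes the cost of reaching
stability, from at most $n$ moves to nearly $2^n$ in the worst case.

The closest earlier result is Liberatore's realization lemma~\cite{source}. Two
of its devices are reused here: a source in the first class that confines the
maxsets under consideration, and formulae in the second class that only the
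intended successor can hold. That lemma gives a sufficient condition, with one
source for each node of a subgraph. The necessary condition, the lower bounds
and the encoding of nodes by sets of sources have no counterpart in it. Later
work on unknown reliability accepts what holds under all reliability
profiles~\cite{absence} or studies axioms for truth discovery~\cite{truth}, and
so concerns other objects than the relation $\Rightarrow$.

The third definition of mild stability is membership in a terminal component.
The same notion underlies sink equilibria in games~\cite{gmv} and attractors of
Boolean networks, and is known to give PSPACE-complete problems in both
settings~\cite{fp,bn}. What Lemmas~\ref{code} and~\ref{flip} add is that such
dynamics can be produced by merging and reassessing a fixed set of sources.

\begin{thebibliography}{99}

\bibitem{berger}
J.M. Berger.
A note on error detection codes for asymmetric channels.
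\emph{Information and Control}, 4(1):68--73, 1961.

\bibitem{bn}
T.~Chatain, S.~Haar, J.~Kol\v{c}\'ak, and L.~Paulev\'e.
Most permissive semantics of Boolean networks.
arXiv:1808.10240.

\bibitem{fp}
A.~Fabrikant and C.H. Papadimitriou.
The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond.
In \emph{Proceedings of SODA}, 2008.

\bibitem{gj}
M.R. Garey and D.S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

\bibitem{gmv}
M.~Goemans, V.~Mirrokni, and A.~Vetta.
Sink equilibria and convergence.
In \emph{Proceedings of FOCS}, 2005.

\bibitem{gkmp}
P.~Gopalan, P.G. Kolaitis, E.~Maneva, and C.H. Papadimitriou.
The connectivity of Boolean satisfiability: computational and structural
dichotomies.
\emph{SIAM Journal on Computing}, 38(6):2330--2355, 2009.

\bibitem{ks}
W.H. Kautz and R.C. Singleton.
Nonrandom binary superimposed codes.
\emph{IEEE Transactions on Information Theory}, 10(4):363--377, 1964.

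\bibitem{examples}
P.~Liberatore.
Belief merging by examples.
\emph{ACM Transactions on Computational Logic}, 17(2), 2016.

\bibitem{source}
P.~Liberatore.
Belief merging by source reliability assessment.
arXiv:1605.02160, 2016.

\bibitem{journal}
P.~Liberatore.
Belief integration and source reliability assessment.
\emph{Journal of Artificial Intelligence Research}, 63:87--143, 2018.

\bibitem{absence}
P.~Liberatore.
Belief merging in absence of reliability information.
\emph{Synthese}, 200(4), 2022.

\bibitem{truth}
J.~Singleton and R.~Booth.
Towards an axiomatic approach to truth discovery.
\emph{Autonomous Agents and Multi-Agent Systems}, 36(2), 2022.

\end{thebibliography}

\end{document}
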